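# The Price of Kernel Balls in Robust Out-of-Distribution Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust out-of-distribution stochastic optimization (RooD-SO) guards against an unseen distribution by optimizing over a ball in a reproducing kernel Hilbert space (RKHS), fitted to related source distributions. Its optimal value is known to be a valid cost certificate. We determine how tight the best kernel can make it. We consider costs that are convex and Lipschitz in $d$ decision variables, with $d$ fixed, and environments whose expected costs differ by at most a known $\varepsilon$. One uncertainty set must cover the target with a prescribed probability and serve every linear price on the decision.

With exactly known sources and the best kernel fixed in advance, the worst-case overstatement by RooD-SO is $\varepsilon^{3/4}$ for $d=1$ and $\varepsilon^{2/(d+2)}$ for $d\ge2$, up to a logarithmic factor. If the kernel, center and radius are all learned from $N$ observations, the minimax overstatement has exact order $\varepsilon^{4/(d+4)}+r_d(N)$. Here $r_d(N)$ is $N^{-1/2}$ for $d\le2$, $N^{-1/2}\log N$ for $d=3$, and $N^{-2/(d+1)}$ for $d\ge4$. The lower bounds hold for newsvendor and mean–CVaR costs. A set that is not required to be an RKHS ball achieves $O(\varepsilon+N^{-1/2})$.

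## 1 Introduction

Consider a stochastic program with objective
$$F_P(x):=\mathbb E_{\xi\sim P}\{f(x,\xi)\},\qquad x\in\mathcal X\subset\mathbb R^d,$$
for which no observations from the target distribution $P$ are available. Li, Xu, Huang and Shang [1] model $P$ and $M$ observed sources as independent draws from a meta-distribution $\Psi$. Their method, RooD-SO, fits an RKHS ball to the embedded sources, following [2], and minimizes the worst expected cost over it. They prove that the ball covers the target with high probability, with error terms that do not involve the dimension.

Coverage makes the robust value an upper bound on the target's cost, but that bound may be loose. Suppose that a retailer's products have expected costs within $\varepsilon$ of one another at every order quantity. She might hope for a certificate accurate to order $\varepsilon$. If it is much looser, she may cancel a launch that would be profitable under every possible demand distribution. A natural response is to look for a better kernel.

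**Problem 1.** *How small can the overstatement of the optimal cost be made by choosing the kernel, center and radius of a ball that covers the target?*

Earlier work bearing on this problem falls into three groups.

**Kernel distributionally robust optimization.** RKHS balls of distributions are studied in [3, 4]. Zeng and Lam [5] prove root-$N$ excess-risk bounds when the optimal loss belongs to the RKHS, and a logarithmic rate for Sobolev losses with a Gaussian kernel. Dellaporta, Barp and Briol [6] allow distribution shift and prove matching minimax bounds that are linear in the shift. Their bounds assume a bounded RKHS norm of the loss, so they do not identify the best kernel for a given cost.

**Limitations of fixed kernels.** Vayer and Gribonval [7] show that a bounded kernel can control the Wasserstein distance on a ball in $\mathbb R^d$ only with a Hölder exponent of at most $2/d$. Fixed feature spaces also approximate ReLU ridge functions poorly in high dimension [8, 9]. These results do not concern sets whose kernel is learned from the data.

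**Ellipsoids and polytopes.** An ellipsoid containing an $I$-dimensional cube extends about $\sqrt I$ times farther than the cube along a typical coordinate. This classical phenomenon [10], also used in discrepancy theory [11], underlies our lower bounds. Our optimal kernel builds on the polytope approximation of Dudley [12] and of Bronshtein and Ivanov [13].

### Open Challenge and Our Results

The radius of a covering ball depends on the kernel, so rescaling the kernel achieves nothing. A kernel that resolves the cost more finely also magnifies differences between sources that barely affect the cost. We quantify this trade-off for convex Lipschitz costs, when the set is chosen before the linear prices of the decision.

- For RooD-SO with exactly known sources and a kernel fixed in advance, we find the best possible exponent of $\varepsilon$ (Theorem 1). The hard meta-distribution has only two atoms.
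- For newsvendor and mean–CVaR costs, we prove the lower bound $\varepsilon^{4/(d+4)}+r_d(N)$ for every rule with a coverage guarantee that returns a kernel ball (Theorem 2). The rule may learn its kernel and intersect any fixed number of balls.
- For every convex Lipschitz cost and known $\varepsilon$, we construct a learned finite-rank kernel attaining this bound (Theorem 4). No density or smoothness assumption is needed.

**Structure.** Section 2 sets up the problem and states the limits of kernel balls. Section 3 gives the optimal construction, and Section 4 concludes. The proofs are in Appendix A.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $a_+=\max\{a,0\}$. Vectors are split as $x=(x_1,x')$, with $x'$ absent if $d=1$. For a signed measure $u$, let $F_u(x)=\int f(x,\xi)\,du(\xi)$ and $\|F_u\|_\infty=\sup_{\mathcal X}|F_u|$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that may depend on $d,\mathcal X,f$ and the parameters $\pi,K$ below. They never depend on $\varepsilon$, the sample sizes, $\Psi$ or the kernel.

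## 2 Limits of kernel uncertainty sets

### 2.1 Problem setup

Let $P_1,\dots,P_M,P$ be independent draws from $\Psi$. We observe $n_i$ independent samples from each $P_i$, and $N=\sum_in_i\ge2$.

**Assumption 1.** The set $\mathcal X\subset\{|x_1|\le1,\ |x'|\le1\}$ is compact and convex with nonempty interior. The space $\Xi$ is compact and metric. The cost $f:\mathcal X\times\Xi\to\mathbb R$ is continuous, and $f(\cdot,\xi)$ is convex and $L$-Lipschitz for every $\xi$.

This adds boundedness of $\mathcal X$ and a Lipschitz condition to the cost assumption of [1]. The lower bounds use a special case.

**Definition 1.** A *hinge cost* has $\Xi=[-4,4]^d$ and
$$f(x,\xi)=b\,s(x,\xi)_++\ell(x,\xi),\qquad s(x,\xi):=\xi_1+\langle x',\xi'\rangle-x_1,$$
where $b>0$ and $\ell$ is affine in each argument separately.

After an affine change of units, the single-item newsvendor cost is a hinge cost with $d=1$. The mean–CVaR cost of [1] with $d$ assets also has this form. There $x_1$ is the CVaR threshold and $x'$ holds the weights of assets $2,\dots,d$. The returns $\rho_j$ enter through $\xi_1=-\rho_1$ and $\xi_j=\rho_1-\rho_j$.

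Let $\mathfrak M_\varepsilon$ be the class of meta-distributions satisfying
$$\|F_P-F_{P'}\|_\infty\le\varepsilon\qquad\text{for all }P,P'\in\operatorname{supp}\Psi .$$
This measures heterogeneity in units of cost, without reference to a kernel.

A *kernel* is a continuous positive semidefinite function $k$ on $\Xi\times\Xi$, with RKHS $\mathcal H_k$. Put $\mu_u=\int k(\cdot,\xi)\,du(\xi)$ and $\|u\|_k=\|\mu_u\|_{\mathcal H_k}$. A *kernel ball* is a set
$$\{Q\in\mathcal P(\Xi):\|\mu_Q-\mu_c\|_{\mathcal H_k}\le R\},\qquad\mu_c\in\mathcal H_k,\quad R\ge0 .$$

For a set $\mathcal U$ of distributions and a price vector $w\in\mathbb R^d$, define
$$z_{\mathcal U}(w):=\min_{x\in\mathcal X}\Big\{\langle w,x\rangle+\sup_{Q\in\mathcal U}F_Q(x)\Big\}.$$
We abbreviate $z_{\{P\}}$ to $z_P$ and $z_{\operatorname{supp}\Psi}$ to $z_\Psi$. For the newsvendor, $w$ changes the unit ordering cost. The benchmark $z_\Psi$ already protects against every possible environment.

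**Definition 2.** A *rule* maps the data, possibly at random, to a set $\mathcal U$. It may depend on $f$ and $\varepsilon$, but not on $w$. It is *$\pi$-valid* if $\Pr\{P\in\mathcal U\}\ge\pi$ for all $\Psi\in\mathfrak M_\varepsilon$, jointly over the data and the target. Its *conservatism* is
$$\operatorname{Con}(\mathcal U):=\sup_{\Psi\in\mathfrak M_\varepsilon}\ \sup_{w\in\mathbb R^d}\ \mathbb E\big(z_{\mathcal U}(w)-z_\Psi(w)\big)_+ .$$

We consider only rules for which these quantities are measurable. Independence from $w$ matches the theory in [1, Section 2.4], where one set certifies all decisions simultaneously.

### 2.2 Kernels fixed in advance

Suppose first that the sources are known exactly. RooD-SO solves
$$\min_{\mu_c,R}\ R^2+\frac1{M\nu}\sum_{i=1}^M\big(\|\mu_{P_i}-\mu_c\|_{\mathcal H_k}^2-R^2\big)_+$$
and returns the ball $\mathcal U^{\rm SMC}_{\nu,\gamma}$ with center $\mu_c$ and squared radius $R^2+\gamma$. The center is the embedding of a mixture of the sources. The radius $R$ is at most the largest distance from the center to a source [1, Section 2.2].

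**Theorem 1 (Best fixed kernel).** *Let $\theta_1=3/4$, and let $\theta_d=2/(d+2)$ for $d\ge2$.*

*(a) Let $f$ be a hinge cost. There is $\varepsilon_0>0$ such that the following holds for every $\varepsilon\in(0,\varepsilon_0]$ and every kernel $k$. There are $w\in\mathbb R^d$ and $\Psi=\frac12(\delta_{P_+}+\delta_{P_-})\in\mathfrak M_\varepsilon$ such that every $k$-ball $\mathcal U$ that contains $P_\pm$ and is centered at a mixture of them satisfies*
$$z_{\mathcal U}(w)-z_\Psi(w)\gtrsim\big(\varepsilon/\log(1/\varepsilon)\big)^{\theta_d}.$$

*(b) Under Assumption 1, for every $\varepsilon\in(0,1]$ there are a kernel and a slack $\gamma\asymp\varepsilon^2$, both independent of the data, with the following property. For all $\Psi\in\mathfrak M_\varepsilon$, $M\ge1$ and $\nu\in(0,1)$, the set $\mathcal U=\mathcal U^{\rm SMC}_{\nu,\gamma}$ almost surely contains $\operatorname{supp}\Psi$ and satisfies*
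$$\sup_w\big(z_{\mathcal U}(w)-z_\Psi(w)\big)\lesssim\varepsilon^{\theta_d}.$$

Part (a) applies to $\mathcal U^{\rm SMC}_{\nu,\gamma}$ whenever its coverage exceeds $1/2$, however $\nu$ and $\gamma$ were tuned. It also applies to the safe approximations of [1, Section 3], whose optimal values are at least as large.

### 2.3 Kernels learned from data

A learned kernel is outside the scope of Theorem 1(a), even if only its bandwidth is learned. The next result covers all such choices. Let
$$r_d(N):=\begin{cases}N^{-1/2},&d\le2,\\ N^{-1/2}\log N,&d=3,\\ N^{-2/(d+1)},&d\ge4.\end{cases}$$

**Theorem 2 (Lower bound for all kernel balls).** *Fix a hinge cost, $\pi\in(0,1)$ and an integer $K\ge1$. For all $\varepsilon\in[0,1]$ and $N\ge2$, every $\pi$-valid rule that returns an intersection of at most $K$ kernel balls satisfies*
$$\operatorname{Con}(\mathcal U)\gtrsim\varepsilon^{4/(d+4)}+r_d(N).$$
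*The kernels, centers and radii may depend arbitrarily on the data. The first term remains even if the rule is told $\Psi$.*

The second term is present even when all sources coincide with the target. Thus, for $d\ge3$, root-$N$ estimation of embeddings cannot yield a root-$N$ certificate uniformly over prices.

## 3 An optimal construction

Throughout this section, rescale $f$ so that $L\le1$ and $|f|\le1$. The kernel is built from the errors of interpolating the cost at several scales. The interpolation nodes adapt to the empirical expected cost through the following localized form of the approximation in [12, 13].

**Lemma 3 (Adapted nodes).** *Let $F$ be convex and 1-Lipschitz on $\mathcal X$, and let $h\in(0,1]$. There is a set $\mathcal N\subset\mathcal X$ of at most $(9/h)^d$ points with the following property. Every $x\in\mathcal X$ admits probability weights $(\lambda_z)_{z\in\mathcal N}$, with barycenter $\bar x$, such that*
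$$\Big[\sum_z\lambda_zF(z)-F(\bar x)\Big]+\frac12\sum_z\lambda_z|z-\bar x|^2+|x-\bar x|\le\frac{h^2}2.\tag{3.1}$$

**Algorithm 1 (Multiscale kernel ball).**

*Input:* the cost $f$, the parameters $\varepsilon,\pi$, and $N$ observations.

1. Let $\hat P_1$ be the empirical measure of the first $\lfloor N/2\rfloor$ observations, and $\hat P_2$ that of the rest.
2. Put $h_j=2^{-j}$. Let $J$ be the largest integer with $h_J\ge\max\{\varepsilon^{2/(d+4)},N^{-1/(d+1)},N^{-1/4}\}$.
3. For $0\le j\le J$, apply Lemma 3 to $F_{\hat P_1}$ and $h_j$, obtaining nodes $\mathcal N_j$ and weights $\lambda^{j,x}$. Define
$$D_{j,x}(\xi)=\sum_{z\in\mathcal N_j}\lambda^{j,x}_zf(z,\xi)-f(x,\xi).$$
4. Form the feature vectors $T_0=(f(z,\cdot))_{z\in\mathcal N_0}$ and $T_j=(D_{j-1,z})_{z\in\mathcal N_j}$ for $1\le j\le J$.
5. Set $b_j=h_j^{-d/2}(\varepsilon+h_j^{3/2}N^{-1/2})$, $B=\sum_{j=0}^Jb_j$ and
$$k(\xi,\zeta)=\sum_{j=0}^Jb_j^{-1}\langle T_j(\xi),T_j(\zeta)\rangle .$$

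*Output:* $\mathcal U=\{Q:\|Q-\hat P_2\|_k^2\le C_dB/(1-\pi)\}$, where $C_d$ is a sufficiently large constant depending only on $d$.

**Theorem 4 (Matching upper bound).** *Under Assumption 1, for all $\pi\in(0,1)$, $\varepsilon\in[0,1]$ and $N\ge2$, Algorithm 1 is $\pi$-valid. For every $\Psi\in\mathfrak M_\varepsilon$,*
$$\mathbb E\sup_{x\in\mathcal X}\Big(\sup_{Q\in\mathcal U}F_Q(x)-\sup_{P\in\operatorname{supp}\Psi}F_P(x)\Big)_+\lesssim\varepsilon^{4/(d+4)}+r_d(N).$$
*In particular, the same bound holds for $\operatorname{Con}(\mathcal U)$.*

Theorems 2 and 4 match up to constants, including the logarithm at $d=3$. The table gives the resulting orders for two examples.

| Cost | Best fixed kernel (known sources, up to a logarithm) | Best learned kernel ball |
|---|---|---|
| Single-item newsvendor | $\varepsilon^{3/4}$ | $\varepsilon^{4/5}+N^{-1/2}$ |
| Three-asset mean–CVaR | $\varepsilon^{2/5}$ | $\varepsilon^{4/7}+N^{-1/2}\log N$ |

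**Remark 1.** The loss comes from the shape of the set. By (A.3) below and Markov's inequality, the set $\{Q:\|F_Q-F_{\hat P_2}\|_\infty\le C(\varepsilon+N^{-1/2})\}$ is $\pi$-valid for a suitable $C$. Its conservatism is $O(\varepsilon+N^{-1/2})$.

**Remark 2.** The theory in [1] assumes an integrally strictly positive definite kernel. One may add a sufficiently small multiple of such a kernel to ours and double the squared radius. The conclusions of Theorems 1(b) and 4 are preserved.

## 4 Concluding remarks

For convex Lipschitz costs, learning the kernel improves the worst-case heterogeneity exponent from $\theta_d$ to $4/(d+4)$. No kernel ball improves it further, and neither does an intersection of a fixed number of balls.

The lower bounds concern the certified optimal value of a set chosen before the prices. They do not bound the regret of the optimizer from below. Theorem 1 leaves a logarithmic gap, and we make no claim that Algorithm 1 is efficient when $d$ is large.

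## Appendix A Proofs

### A.1 Additional notation

Rescaling $f$ changes only constants. We therefore take $b=1$ in the lower bounds, and $L\le1$, $|f|\le1$ in the upper bounds. We identify densities with measures. On $\Xi=[-4,4]^d$, let $P_0$ be the uniform distribution, with density $p_0=8^{-d}$. The letter $c$ denotes a sufficiently small positive constant.

Fix a smooth probability density $\chi$ supported in the unit ball of $\mathbb R^{d-1}$, with $\chi=1$ if $d=1$. Fix an even $\Theta\in C_c^\infty(-1,1)$ whose derivative $\Phi=\Theta^{(2d)}$ satisfies $\Phi(0)=1$. For $h\in(0,1]$, put
$$g_h(t)=\Phi(t/h),\qquad G_J=\sum_{j=0}^J2^{j(d-3)/2}g_{2^{-j}}.$$
For $g\in C_c^\infty(-2,2)$ and $x\in\mathcal X$, define
$$v_{g,x}(\xi)=g''(s(x,\xi))\,\chi(\xi'),\qquad\Lambda(g)=\sup_{t\ne0}|t|^{(1-d)/2}\,|\widehat{g''}(t)|,$$
where the hat denotes the Fourier transform. The functions $v_{g,x}$ are supported in $\Xi$. They are sheared, windowed versions of ridgelets [14].

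### A.2 Supporting lemmas

We use two facts about log-concave laws. Their linear images are log-concave. A one-dimensional log-concave law with standard deviation $\varsigma>0$ has density at most $1/\varsigma$ [15, Lemma 5.5].

**Lemma 5 (Points forced into an ellipsoid).** *Let $Z$ be a bounded log-concave random vector in $\mathbb R^I$. Let $A$ be a Borel set with $p=\Pr\{Z\in A\}>0$, and put $m=\mathbb E[Z\mid Z\in A]$. Let $q_1,\dots,q_K$ be convex polynomials of degree at most two that are nonpositive on $A$. If a random vector $V$ satisfies*
$$\mathbb E\langle y,V\rangle^2\le\frac{p^2}{576K}\operatorname{Var}\langle y,Z\rangle\qquad\text{for all }y\in\mathbb R^I,$$
*then, with probability at least $1/2$, $q_l(m+V)\le0$ for all $l$.*

*Proof.* Let $W$ have the law of $Z-m$ given $Z\in A$. If $\langle y,Z\rangle$ has standard deviation $\varsigma>0$, then $\langle y,W\rangle$ has density at most $1/(p\varsigma)$. Hence $\mathbb E|\langle y,W\rangle|\ge p\varsigma/4$. With $\kappa^2=1/(36K)$, it follows that
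$$\mathbb E\langle y,V\rangle^2\le\kappa^2\big(\mathbb E|\langle y,W\rangle|\big)^2\qquad\text{for all }y.\tag{A.1}$$

Write $q_l(m+y)=-\rho+\langle a,y\rangle+\langle y,Hy\rangle$ with $H\succeq0$. Since $\mathbb EW=0$ and $q_l(m+W)\le0$, we have $\mathbb E\langle W,HW\rangle\le\rho$. The centered variable $\langle a,W\rangle$ is at most $\rho$, so $\mathbb E|\langle a,W\rangle|\le2\rho$.

Applying (A.1) to the eigenvectors of $H$ and to $a$ gives
$$\mathbb E\langle V,HV\rangle\le\kappa^2\rho,\qquad\mathbb E\langle a,V\rangle^2\le4\kappa^2\rho^2 .$$
If $\rho=0$, both variables vanish almost surely. Otherwise, by Markov's inequality, they exceed $\rho/2$ with probabilities at most $2\kappa^2$ and $16\kappa^2$. Thus $\Pr\{q_l(m+V)>0\}\le1/(2K)$, and a union bound finishes the proof. ∎

**Lemma 6 (Ridge perturbations).** *Let $f$ be a hinge cost with $b=1$, let $g\in C_c^\infty(-2,2)$ be even, and let $x\in\operatorname{int}\mathcal X$.*

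*(a) The measure $v=v_{g,x}$ has mass zero, and*
$$F_v(y)=\int g\big(y_1-x_1-\langle y'-x',\xi'\rangle\big)\chi(\xi')\,d\xi' .$$

*(b) If $P$ and $P+v$ are probability measures and $-w\in\partial F_P(x)$, then $z_{P+v}(w)=z_P(w)+g(0)$.*

*(c) For $g=g_h$, we have $|F_v(y)|\lesssim(1+|y-x|/h)^{-d-1}$.*

*(d) For every $\varphi\in L^2(\Xi)$,*
$$\int_{\mathcal X}\Big(\int\varphi\,v_{g,x}\,d\xi\Big)^2dx\lesssim\Lambda(g)^2\|\varphi\|_2^2 .$$
*Moreover, $\Lambda(g_h)\lesssim h^{(d-3)/2}$, and $\Lambda(G_J)\lesssim1$ uniformly in $J$.*

*Proof.* (a) Integrate first over $\xi_1$. Affine functions integrate to zero against $g''$, and $\int(t-a)_+g''(t)\,dt=g(a)$.

(b) By (a), $F_v(x)=g(0)$, and $\nabla F_v(x)=0$ because $g'(0)=0$. Hence the convex functions $F_P+\langle w,\cdot\rangle$ and $F_{P+v}+\langle w,\cdot\rangle$ have the same nonnegative directional derivatives at $x$. Both are minimized there.

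(c) We have $F_v(y)=\Omega((y-x)/h)$, where $\Omega(z)=\int\Phi(z_1-\langle z',\xi'\rangle)\chi(\xi')\,d\xi'$. This function is bounded and vanishes if $|z_1|\ge1+|z'|$. For $|z'|\ge1$, integrating by parts $2d$ times in the direction $z'/|z'|$ gives $|\Omega(z)|\lesssim|z'|^{-2d}$. Since $2d\ge d+1$, the claim follows.

(d) Extend $\psi(\xi)=\varphi(\xi)\chi(\xi')$ by zero. The Fourier transform of $\int\psi(\xi)g''(s(x,\xi))\,d\xi$ in $x_1$ is $\widehat{g''}(-t)\hat\psi(t,tx')$. By Plancherel's theorem and the substitution $\omega'=tx'$, the integral of the square over all $x\in\mathbb R^d$ equals
$$\frac1{2\pi}\iint|t|^{1-d}|\widehat{g''}(t)|^2|\hat\psi(t,\omega')|^2\,dt\,d\omega'\lesssim\Lambda(g)^2\|\varphi\|_2^2 .$$
Since $|\widehat{\Phi''}(t)|=|t|^{2d+2}|\hat\Theta(t)|$ and $\hat\Theta$ decays rapidly,
$$|t|^{(1-d)/2}|\widehat{g_h''}(t)|\lesssim h^{(d-3)/2}\min\{|ht|,|ht|^{-1}\}.$$
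This bounds $\Lambda(g_h)$. Summing over $h=2^{-j}$ with weights $h^{(3-d)/2}$ bounds $\Lambda(G_J)$. ∎

### A.3 Proof of Theorem 1

**Part (a).** We construct a perturbation $u$ with little effect on the cost, and a perturbation $v$ with a large effect, such that $\|v\|_k\le\|u\|_k$.

Let $h$ be small, $n=\lceil h^{-\max\{1,d-1\}}\rceil$ and $\mathcal D=[-3,3)^d$. For $y\in\mathcal D$, put
$$\beta_y=\delta_y-\tfrac12(\delta_{y+he_1}+\delta_{y-he_1}).$$
Then $|F_{\beta_y}(x)|=\frac12(h-|s(x,y)|)_+$. Let $A_k$ be the average of $\|\beta_y\|_k^2$ over $\mathcal D$.

*Step 1: choosing points.* There are $n$ points of $\mathcal D$ such that every slab of width $2h$ contains $O(nh\log(1/h))$ of them. Indeed, the intersection of any such slab with $\mathcal D$ lies in one of $h^{-O(1)}$ fixed slabs of width $4h$. Since $nh\ge1$, independent uniform points work by Chernoff's inequality and a union bound.

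Translate these points by a common uniform vector modulo $6\mathbb Z^d$. The slab bound increases by a factor of at most $2^d$, and each point becomes uniform on $\mathcal D$. Some translate $y_1,\dots,y_n$ therefore also satisfies $\sum_i\|\beta_{y_i}\|_k^2\ge nA_k$.

*Step 2: choosing $u$.* For independent random signs $\sigma_i$, let $u=(4n)^{-1}\sum_i\sigma_i\beta_{y_i}$. Then $|u|(\Xi)\le1/2$ and $\mathbb E\|u\|_k^2\ge A_k/(16n)$. Expanding the fourth moment gives $\mathbb E\|u\|_k^4\le3(\mathbb E\|u\|_k^2)^2$. By the Paley–Zygmund inequality, $\|u\|_k^2\ge A_k/(32n)$ with probability at least $1/12$.

For fixed $x$, the squared coefficients of the signs in $F_u(x)$ sum to $O(h^3\log(1/h)/n)$, by Step 1. Also, $F_u$ is $O(1)$-Lipschitz. Apply Hoeffding's inequality on a net of $\mathcal X$ of mesh $h^{3/2}n^{-1/2}$, with total failure probability below $1/12$. We obtain signs for which
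$$\|u\|_k^2\ge\frac{A_k}{32n},\qquad\|F_u\|_\infty\lesssim h^{3/2}n^{-1/2}\log(1/h).\tag{A.2}$$

*Step 3: choosing $v$.* Let $\tilde g=g_h-\frac12(g_h(\cdot-h)+g_h(\cdot+h))$. This function is even, $\tilde g(0)=1$, and
$$v_{\tilde g,x}=\int_{\mathcal D}v_{g_h,x}(y)\,\beta_y\,dy .$$
Take an orthonormal basis $(\phi_l)$ of $\mathcal H_k$. Apply Lemma 6(d) to each function $y\mapsto\mathbf 1_{\mathcal D}(y)\int\phi_l\,d\beta_y$, and sum over $l$. This gives
$$\int_{\mathcal X}\|v_{\tilde g,x}\|_k^2\,dx\lesssim h^{d-3}A_k .$$
Choose an interior $x$ at which the integrand is at most its average, and set
$$v=\tau v_{\tilde g,x},\qquad\tau=c\,n^{-1/2}h^{(3-d)/2}.$$
For small $c$, (A.2) gives $\|v\|_k\le\|u\|_k$. Also $|v|(\Xi)\lesssim\tau/h\le c$, so we may assume $|v|(\Xi)\le1/2$.

*Step 4: the instance.* Take a probability measure $P_*\ge|u|+|v|$. Put $P_\pm=P_*\pm u$, and choose $w$ with $-w\in\partial F_{P_*}(x)$. A ball centered at $P_*+tu$, with $|t|\le1$, that contains $P_\pm$ has radius at least $\|u\|_k$. It therefore contains the probability measure $P_*+tu+v$. By Lemma 6(b),
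$$z_{\mathcal U}(w)\ge z_{P_*}(w)+\tau-\|F_u\|_\infty\ge z_\Psi(w)+\tau-2\|F_u\|_\infty .$$

We have $\tau\asymp h^{3/2}$ if $d=1$ and $\tau\asymp h$ if $d\ge2$. In both cases (A.2) reads $\|F_u\|_\infty\lesssim\tau^{1/\theta_d}\log(1/h)$. We can thus choose $h$ so that $2\|F_u\|_\infty\le\varepsilon$ and $\tau\asymp(\varepsilon/\log(1/\varepsilon))^{\theta_d}$. Then $\Psi\in\mathfrak M_\varepsilon$, and $\tau-\varepsilon\ge\tau/2$ for small $\varepsilon$.

**Part (b).** Take
$$k(\xi,\zeta)=\int_{\mathcal X}f(x,\xi)f(x,\zeta)\,dx+\mathbf 1_{\{d=1\}}\,\varepsilon\int_{\mathcal X}\partial_xf(x,\xi)\,\partial_xf(x,\zeta)\,dx .$$
The second term is continuous, because convergence of convex functions implies almost everywhere convergence of their derivatives, which are bounded here.

Let $P,P'\in\operatorname{supp}\Psi$ and $F=F_P-F_{P'}$. Then $\|F\|_2^2\lesssim\varepsilon^2$. If $d=1$, the derivative $F'$ is bounded by 2 and has total variation at most 4. Integration by parts then gives $\|F'\|_2^2\le8\varepsilon$. Thus $\|P-P'\|_k^2\le C_0\varepsilon^2$ in all cases, for some constant $C_0$.

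Set $\gamma=C_0\varepsilon^2$. The center is a mixture $P_c$ of the sources, so $\operatorname{supp}\Psi\subset\mathcal U$ and $R^2+\gamma\le2C_0\varepsilon^2$.

Now let $Q\in\mathcal U$ and $F=F_Q-F_{P_c}$. This function is 2-Lipschitz and bounded by 2. A Euclidean ball of radius $r\le1$ centered in $\mathcal X$ meets $\mathcal X$ in volume $\gtrsim r^d$. Hence
$$\|F\|_\infty^{d+2}\lesssim\|F\|_2^2\lesssim\varepsilon^2 .$$
If $d=1$, we also have $\|F'\|_2^2\lesssim\varepsilon$, so
$$\|F\|_\infty^2\lesssim\|F\|_2^2+\|F\|_2\|F'\|_2\lesssim\varepsilon^{3/2}.$$
The claim follows because $F_{P_c}\le\sup_{P\in\operatorname{supp}\Psi}F_P$. ∎

### A.4 Proof of Theorem 2

We prove the two terms separately. It suffices to treat small $\varepsilon>0$ and large $N$, because the classes $\mathfrak M_\varepsilon$ are nested and a rule can ignore additional observations.

**The heterogeneity term.** Enumerate $h\mathbb Z^d\cap\operatorname{int}\mathcal X$ as $x^1,\dots,x^I$, where $I\asymp h^{-d}$. Put
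$$v_i=v_{g_h,x^i},\qquad a=h^{2+d/2},\qquad u_\sigma=a\sum_i\sigma_iv_i .$$
Lemma 6(c) gives $\|F_{u_\sigma}\|_\infty\le C_1a$ for all $\sigma\in[-1,1]^I$. Choose $h$ by $2C_1a=\varepsilon$, so that $h^2\asymp\varepsilon^{4/(d+4)}$.

Let $Z$ be uniform on $[-1,1]^I$. At each $\xi$, only $O(h^{1-d})$ of the values $av_i(\xi)$ are nonzero, and each is $O(h^{d/2})$. Their squares sum to $O(h)$. Hoeffding's inequality gives
$$\Pr\{|u_Z(\xi)|>p_0/4\}\le2e^{-c/h}.$$
The Lipschitz constant of $u_Z$ is at most $h^{-O(1)}$. A union bound over a net therefore shows that the convex set
$$S=\{\sigma\in[-1,1]^I:\sup\nolimits_\xi|u_\sigma(\xi)|\le p_0/2\}$$
has probability at least $1/2$ for small $h$. Let $\Psi$ be the law of $P_0+u_Z$ given $Z\in S$. Then $\Psi\in\mathfrak M_\varepsilon$.

Fix a realization of $\mathcal U$. Let $A=\{\sigma\in S:P_0+u_\sigma\in\mathcal U\}$ and $p=\Pr\{Z\in A\}\ge\Psi(\mathcal U)/2$, and suppose that $p>0$. Each ball constraint is a convex quadratic inequality in $\sigma$.

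Apply Lemma 5 with $V=te_i$, where $i$ is uniform on $\{1,\dots,I\}$ and $t=cp\sqrt I$. Its hypothesis holds for small $c$, since $\mathbb E\langle y,V\rangle^2=c^2p^2|y|^2$ and $\operatorname{Var}\langle y,Z\rangle=|y|^2/3$. We have $m\in S$, and $at\sup|v_i|\le p_0/2$ for small $c$. Thus, for at least half of the indices $i$, the measure $P_0+u_m+atv_i$ is a probability measure in $\mathcal U$.

Let $w_i=-\nabla F_{P_0}(x^i)$. For those indices, Lemma 6(b) yields
$$z_{\mathcal U}(w_i)\ge z_{P_0}(w_i)+at-\varepsilon/2\ge z_\Psi(w_i)+at-\varepsilon .$$
Since $at\asymp ph^2$, there is a constant $c'>0$ such that
$$\frac1I\sum_i\big(z_{\mathcal U}(w_i)-z_\Psi(w_i)\big)_+\ge c'ph^2-\varepsilon .$$
This also holds when $p=0$. Validity gives $\mathbb Ep\ge\pi/2$, and the $w_i$ are deterministic. Hence one of them has expected gap $\gtrsim h^2$ for small $\varepsilon$. The argument does not use how $\mathcal U$ was obtained, so it applies to a rule that knows $\Psi$.

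**The sampling term.** We use point masses $\Psi=\delta_P$, for which the data are $N$ independent samples from $P$. Choose $J$ with $2^J\le N^{1/(d+1)}<2^{J+1}$. Write $G=G_J$ and $v_x=v_{G,x}$. Summing geometric series gives
$$N^{-1/2}G(0)\asymp r_d(N),\qquad\sup|v_x|\lesssim\sqrt N,\qquad\|\nabla v_x\|_1\lesssim4^JG(0).$$

*Step 1: discretization.* Partition $\Xi$ into $I$ cubes of side $\delta=2^{-J-j_0}$, and let $\Pi$ denote averaging over each cube. The function $v_x-\Pi v_x$ has integral zero on every cube, and $f$ is Lipschitz in $\xi$. The $L^1$ Poincaré inequality therefore gives
$$\|F_{v_x}-F_{\Pi v_x}\|_\infty\lesssim\delta\|v_x-\Pi v_x\|_1\lesssim\delta^2\|\nabla v_x\|_1\lesssim4^{-j_0}G(0).$$
Fix the integer $j_0$ so that the left side is at most $G(0)/2$. Then $\alpha:=N/I\asymp N^{1/(d+1)}$.

*Step 2: the prior.* Let $Z\sim\operatorname{Dirichlet}(\alpha,\dots,\alpha)$, and let $P_Z$ spread mass $Z_l$ uniformly over cube $l$. Let $S$ be the part of the simplex where all coordinates are at least $1/(2I)$. Writing $Z$ as normalized independent gamma variables, Chernoff's inequality gives $\Pr\{Z\notin S\}\le2Ie^{-c\alpha}$. This is at most $\pi/2$ for large $N$.

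Condition on the data and the rule's randomness. The posterior is Dirichlet, with parameters at least $\alpha\ge1$ that sum to $2N$. It is log-concave, and its mean $\bar z$ satisfies $\bar z_l\ge1/(2I)$. Let $\varphi_y$ be the function equal to $y_l$ on cube $l$. The Dirichlet covariance formula gives
$$\operatorname{Var}(\langle y,Z\rangle\mid\text{data})=\min_{a\in\mathbb R}\frac{\sum_l\bar z_l(y_l-a)^2}{2N+1}\gtrsim\frac1N\min_{a\in\mathbb R}\|\varphi_y-a\|_2^2 .$$

*Step 3: distributions forced into $\mathcal U$.* Let $A=\{z\in S:P_z\in\mathcal U\}$, and let $p$ be its posterior probability. Validity and Step 2 give $\mathbb Ep\ge\pi/2$. Suppose that $p>0$, and let $m$ be the posterior mean given $Z\in A$.

Put $\kappa=cpN^{-1/2}$. Let $V$ be the vector of cube integrals of $\kappa v_x$, with $x$ uniform on $\mathcal X$. Since $v_x$ has mass zero, Lemma 6(d) gives
$$\mathbb E\langle y,V\rangle^2\lesssim\kappa^2\min_a\|\varphi_y-a\|_2^2 .$$
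Thus Lemma 5 applies for small $c$. Moreover, $P_m\ge P_0/2$ and $\kappa\sup|v_x|\le p_0/2$. Hence $P_m+\kappa v_x$ and $P_m+\kappa\Pi v_x$ are probability measures. The latter belongs to $\mathcal U$ for all $x$ in a set $\mathcal X'\subset\operatorname{int}\mathcal X$ having at least half the volume of $\mathcal X$.

For $x\in\mathcal X'$ and $w=-\nabla F_{P_m}(x)$, Lemma 6(b) and Step 1 give
$$z_{\mathcal U}(w)\ge z_{P_m}(w)+\kappa G(0)/2 .$$
The map $P\mapsto z_P(w)$ is concave. Restricting to $Z\in A$ and using Jensen's inequality, we obtain
$$\mathbb E\big[(z_{\mathcal U}(w)-z_{P_Z}(w))_+\mid\text{data}\big]\ge p\,\kappa G(0)/2\gtrsim p^2r_d(N).$$

*Step 4: a price independent of the data.* Up to an affine function, the contribution of $\{|\xi'|\le1\}$ to $F_{P_0}$ is the strictly convex quadratic
$$\frac{p_0}2\int_{|\xi'|\le1}\big(4-x_1+\langle x',\xi'\rangle\big)^2d\xi' .$$
The remaining contribution is convex. Since $P_m\ge P_0/2$, the differentiable function $F_{P_m}$ is strongly convex with a modulus independent of $m$. Its gradient therefore has a Lipschitz inverse, so $-\nabla F_{P_m}(\mathcal X')$ has volume $\gtrsim1$. This set lies in $\{|w|\le L\}$. Integrating the bound of Step 3 gives
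$$\int_{|w|\le L}\mathbb E\big(z_{\mathcal U}(w)-z_{P_Z}(w)\big)_+dw\gtrsim(\mathbb Ep^2)\,r_d(N)\ge\frac{\pi^2}4r_d(N).$$
Hence some fixed $w$ and some fixed value of $Z$ have expected gap $\gtrsim r_d(N)$. ∎

### A.5 Proof of Lemma 3

The function $G(x)=F(x)+|x|^2/2$ is 1-strongly convex and 3-Lipschitz on $\mathcal X$. Take an $h$-net of the ball $\{|y|\le4\}$ with at most $(9/h)^d$ points. For each net point $y_0$, put into $\mathcal N$ the maximizer $z$ of $\langle y_0,\cdot\rangle-G$ over $\mathcal X$.

If $|y-y_0|\le h$, strong convexity gives, for every $x\in\mathcal X$,
$$G(z)+\langle y,x-z\rangle\le G(x)-\tfrac12|x-z|^2+h|x-z|\le G(x)+h^2/2 .$$
Apply the minimax theorem to $y$ in the ball and probability weights $\lambda$ on $\mathcal N$. It yields weights with
$$\sum_z\lambda_zG(z)+4|x-\bar x|\le G(x)+h^2/2 .$$
Substituting $G(x)\le G(\bar x)+3|x-\bar x|$ and expanding $G$ gives (3.1). ∎

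### A.6 Proof of Theorem 4

For $r=1,2$, let $\eta_r=\sup_{P\in\operatorname{supp}\Psi}\|F_P-F_{\hat P_r}\|_\infty$. Given the sources, the observations are independent and $\mathbb E\hat P_r$ is a mixture of the sources. The class $\{f(x,\cdot)\}$ is bounded and has uniform covering numbers $O(t^{-d})$ at scale $t\le1$. Symmetrization and Dudley's entropy integral [16] therefore give
$$\mathbb E\eta_r\le\varepsilon+CN^{-1/2}\lesssim h_J^2 .\tag{A.3}$$

*Step 1: interpolation errors.* Let $D=D_{j,x}$ and $h=h_j$. All three terms on the left of (3.1) are nonnegative. Convexity and the Lipschitz property of $f$ give
$$D\ge-|x-\bar x|\ge-\frac{h^2}2,\qquad D\le\sum_z\lambda_z|z-x|\le h+\frac{h^2}2,\qquad\int D\,d\hat P_1\le\frac{h^2}2 .\tag{A.4}$$
Thus $D+h^2/2$ takes values in $[0,2h]$. Its mean under any $P\in\operatorname{supp}\Psi$ is at most $h^2+2\eta_1$. Consequently,
$$\operatorname{Var}_P(D)\le2h(h^2+2\eta_1).$$

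*Step 2: coverage.* Condition on the sources, the target $P$ and the first part of the sample. Then $\int D\,d(P-\hat P_2)$ has mean of absolute value at most $2\varepsilon$. Its variance is at most $4h(h^2+2\eta_1)/N$. Taking expectations and using (A.3) with $h\ge h_J$ gives
$$\mathbb E\Big(\int D\,d(P-\hat P_2)\Big)^2\lesssim\varepsilon^2+\frac{h^3}N .$$
The coordinates of $T_0$ satisfy the same bound with $h=1$. Since $T_j$ has $O(h_j^{-d})$ coordinates, $\mathbb E|\int T_j\,d(P-\hat P_2)|^2\le C_db_j^2$. Hence $\mathbb E\|P-\hat P_2\|_k^2\le C_dB$, and Markov's inequality proves $\pi$-validity.

*Step 3: conservatism.* Let $Q\in\mathcal U$ and $\Delta=Q-\hat P_2$. By the definition of $D_{j-1,z}$,
$$\max_{\mathcal N_j}|F_\Delta|\le\max_{\mathcal N_{j-1}}|F_\Delta|+\Big|\int T_j\,d\Delta\Big| .$$
Iterating and applying the Cauchy–Schwarz inequality gives
$$\max_{\mathcal N_J}|F_\Delta|\le\sum_{j=0}^J\Big|\int T_j\,d\Delta\Big|\le\sqrt B\,\|\Delta\|_k\le C'B,\qquad C'=\sqrt{C_d/(1-\pi)} .$$
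For every $x\in\mathcal X$ and $P\in\operatorname{supp}\Psi$, (A.4) now yields
$$\begin{aligned}F_Q(x)&\le\sum_z\lambda_z^{J,x}F_Q(z)+h_J^2/2\\&\le\sum_z\lambda^{J,x}_zF_{\hat P_1}(z)+C'B+\eta_1+\eta_2+h_J^2/2\\&\le F_P(x)+C'B+2\eta_1+\eta_2+h_J^2 .\end{aligned}$$

The choice of $J$ gives $h_J^2\lesssim\varepsilon^{4/(d+4)}+r_d(N)$. Since $h_J\ge\varepsilon^{2/(d+4)}$ and $2^J\le N^{1/(d+1)}$, it also gives
$$B\lesssim\varepsilon h_J^{-d/2}+N^{-1/2}\sum_{j=0}^J2^{j(d-3)/2}\lesssim\varepsilon^{4/(d+4)}+r_d(N).$$
Taking expectations and using (A.3) completes the proof. ∎
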